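# Unique Completability of Low Rank Matrices from Clusters with Links of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a generic matrix of rank $d\ge2$ is determined by disjoint, fully known blocks (clusters) and some further entries (links). Jackson, Jordán and Tanigawa characterized local and global completability of positive semidefinite matrices by tree packing conditions, when the clusters are principal blocks and no two links share an index.

We prove that, for matrices of order greater than $d$, both characterizations remain valid when each index lies in at most $d/2-1$ links. Up to $d/2$ links can be allowed under a condition on degree sums. For $d\ge4$ both characterizations fail if $\lfloor d/2\rfloor+1$ links are allowed. Under the same degree conditions, and for sufficiently large clusters, we also determine the rank of the completability matroid when some clusters are off-diagonal blocks.

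For rectangular matrices whose blocks have at least $d$ rows and $d$ columns, we characterize local completability when each row and column contains at most $d/2$ links. This bound is best possible. We also characterize their global completability when no two links share a row or a column.

## 1 Introduction

A matrix of low rank is often determined by a small proportion of its entries, and one would like to recognize this from the positions of the known entries. Singer and Cucuringu [18] approached the problem through rigidity theory. Exact combinatorial answers that hold in every rank are known only for special patterns. This paper is concerned with patterns made of fully known blocks and a sparse set of additional entries.

### 1.1 Local and global completability

Fix an integer $d\ge2$. Let $G=(V,E)$ be a *semi-simple* graph on $n$ vertices, so that loops are allowed but parallel edges are not. A *framework* $(G,p)$ assigns a vector $p_v\in\mathbb R^d$ to each vertex. It represents the Gram matrix of these vectors, with $E$ marking the known entries. We call $p$ *generic* if its coordinates are algebraically independent over $\mathbb Q$.

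A framework $(G,q)$ is *equivalent* to $(G,p)$ if

$$\langle q_u,q_v\rangle=\langle p_u,p_v\rangle\qquad(uv\in E),\tag{1}$$

and *congruent* to it if these equations hold for all $u,v\in V$. The graph $G$ is *globally completable* in $\mathbb R^d$ if equivalence implies congruence for every generic $p$. It is *locally completable* if this holds for all $q$ close to $p$.

An *infinitesimal c-motion* of $(G,p)$ is a solution $\dot p$ of

$$\langle p_u,\dot p_v\rangle+\langle \dot p_u,p_v\rangle=0\qquad(uv\in E).\tag{2}$$

It is *trivial* if $\dot p_v=Ap_v$ for a single skew-symmetric matrix $A$. For generic $p$, the equations (2) define the *completability matroid* of $G$, whose rank we denote by $r_d(G)$. When $n\ge d-1$, local completability is equivalent to $r_d(G)=dn-\binom d2$, that is, to all infinitesimal c-motions being trivial [10, 18].

### 1.2 Previous work

A multigraph is *$m$-tree-connected* if it has $m$ edge-disjoint spanning trees. It is *highly $m$-tree-connected* if it is $m$-tree-connected and remains so after any one edge is deleted.

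Jackson, Jordán and Tanigawa [10, Theorems 12 and 14] considered disjoint complete semi-simple graphs joined by independent edges. Let $H$ be obtained by contracting the complete graphs. They showed that local completability corresponds to $H$ being $\binom d2$-tree-connected, and global completability to $H$ being highly $\binom d2$-tree-connected.

These results are equivalent to the body-bar theorems of Tay [19] and of Connelly, Jordán and Whiteley [4] in $\mathbb R^{d-1}$. The body-bar theorems have since been extended to symmetric frameworks [5, 17] and to globally linked pairs [12], again with disjoint bars.

For graphs with a loop at every vertex, rigidity theory gives general answers in low rank. It settles both problems for $d\le3$ [9, 13], and the recent proof of Graver's maximality conjecture [11] characterizes local completability for $d=4$. In arbitrary dimension, sufficient conditions in terms of minimum degree are given in [6], and graphs whose complement has maximum degree two are studied in [7].

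### 1.3 The rectangular matrix model

A partially filled rectangular matrix corresponds to a bipartite graph $G$, whose colour classes we call the *rows* and the *columns*. Suppose that each class has at least $d$ vertices. Then $G$ is *locally completable in the rectangular model* if $r_d(G)=dn-d^2$. It is *globally completable in the rectangular model* if, for every generic $p$, the equations (1) imply $\langle q_u,q_v\rangle=\langle p_u,p_v\rangle$ for every row $u$ and column $v$.

Bernstein [1] described the local problem for $d=2$. Garamvölgyi, Jackson, Jordán and Villányi [6] showed that sufficiently high connectivity implies both properties for every $d$.

### 1.4 New results

A *complete cluster* is a complete graph with a loop at each vertex. A *bipartite cluster* is a complete bipartite graph with at least $d$ vertices in each class. A *linked cluster graph* is a semi-simple graph $G=K+F$, where $K$ is a disjoint union of clusters covering $V$, and $F$ is a set of additional non-loop edges, called *links*. We write $\deg(v)$ for the number of links at $v$, and $H$ for the multigraph with edge set $F$ obtained by contracting the clusters.

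Consider the following conditions.

**(A)** $\deg(v)\le d/2$ for every vertex $v$.

**(B)** Every link $uv$ that meets another link satisfies $\deg(u)+\deg(v)\le d-1$, with strict inequality if $uv$ lies in a triangle of links.

We call $G$ *admissible* if (A) holds and, in addition, either (B) holds or $G$ is bipartite. In particular, $G$ is admissible in each of these cases:

- the links are independent;
- $\deg(v)\le d/2-1$ for all $v$;
- the links form no triangle and $\deg(v)<d/2$ for all $v$.

Our main results, Theorems 9 and 11, extend both characterizations of [10] to all admissible graphs with complete clusters and more than $d$ vertices. This raises the permitted number of links at a vertex from one to within one of the optimum (Proposition 12). In the language of rigidity, the theorems of [4, 19] hold in $\mathbb R^D$, for frameworks with at least $D+2$ joints, when up to $(D-1)/2$ bars share a joint.

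We also treat admissible graphs with both kinds of cluster, provided the complete clusters have at least $d-1$ vertices. For these we obtain a rank formula (Theorem 7) and a sufficient condition for global completability (Theorem 10). In the rectangular model, local completability is characterized under (A) alone (Corollary 8), and global completability is characterized when the links are independent (Theorem 14).

The proofs rest on a lower bound for the codimension of a system of bilinear equations indexed by the edges of a graph. This bound lets us estimate the dimension of the whole set of equivalent frameworks, and so treat the local and global problems together.

## 2 Preliminaries

### 2.1 Completability and rigidity

A graph with a loop at every vertex is locally (globally) completable in $\mathbb R^d$ exactly when its underlying simple graph is rigid (globally rigid) in $\mathbb R^{d-1}$ [10, Corollaries 7 and 8]. Hendrickson [8] proved that a globally rigid graph in $\mathbb R^{d-1}$ with at least $d+1$ vertices stays rigid when any edge is deleted. Together these give the following.

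**Lemma 1.** *Suppose that $G$ has a loop at every vertex, that $n>d$, and that $G$ is globally completable in $\mathbb R^d$. Then $G-e$ is locally completable in $\mathbb R^d$ for every non-loop edge $e$.*

### 2.2 Matroids

We use three standard facts; see [16].

- If $(V,E')$ has $c$ components, of which $b$ are bipartite, then $E'$ has rank $n-c$ in the cycle matroid and rank $n-b$ in the even cycle matroid. The latter is represented by the unsigned incidence matrix. Loops count as odd cycles.
- The union of matroids on $F$ with rank functions $r_j$ has rank $\min_{F'\subseteq F}\big(|F\setminus F'|+\sum_jr_j(F')\big)$.
- (Rado's theorem.) A finite family of sets of vectors has linearly independent representatives if, for all $k$, any $k$ of the sets together span a space of dimension at least $k$.

### 2.3 Semialgebraic sets

We refer to [2] for dimension theory. A non-empty semialgebraic set contains a smooth manifold of the same dimension, and polynomial maps do not increase dimension.

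Let $J\subseteq\mathbb R^k\times\mathbb R^l$ be semialgebraic. Then $\dim J$ is at most the dimension of its projection to either factor plus the largest dimension of a fibre of that projection.

If $J$ is defined over $\mathbb Q$, then its fibre over a generic point of $\mathbb R^k$ is empty or has dimension at most $\dim J-k$. Indeed, the points whose fibres have a given dimension form a semialgebraic set defined over $\mathbb Q$. Such a set has dimension $k$ if it contains a generic point.

## 3 Bilinear equations on a graph

In this section $(V,F)$ is any simple graph, and $\deg$ denotes its degree function. We bound the dimension of the solution set of

$$p_u^\top B_ep_v=0\qquad(e=uv\in F)\tag{3}$$

in terms of the ranks of the $d\times d$ matrices $B_e$.

When every $B_e$ is the identity, the solutions are orthogonal representations in the sense of Lovász, Saks and Schrijver [14]; see also [3]. For triangle-free graphs our bound is a dimension analogue of the reverse Sidorenko inequality of Sah, Sawhney, Stoner and Zhao [15], in which complete bipartite graphs are extremal. The proof averages over vertex orders, an idea used in rigidity theory by Villányi [20].

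A *choice of capacities* assigns to each edge $e=uv$ real numbers $a_{e,u}\ge\deg(u)$ and $a_{e,v}\ge\deg(v)$, such that

$$a_{e,u}+a_{e,v}\ge\deg(u)+\deg(v)+1\quad\text{whenever $e$ lies in a triangle.}$$

Write $x_+=\max\{x,0\}$. For $a,b>0$ and an integer $\rho$, put

$$\varphi(a,b,\rho)=\max\Big\{\Big(1-\frac ia\Big)_+\Big(1-\frac jb\Big)_+ : i,j\in\mathbb Z_{\ge0},\ i+j\ge\rho\Big\}.$$

Given integers $\rho_e$, we abbreviate $\varphi(a_{e,u},a_{e,v},\rho_e)$ to $\varphi_e$.

**Lemma 2.** *Fix capacities and integers $\rho_e$. For $v\in V$ and $S\subseteq V-v$, let $m_v(S)$ be a non-negative integer that is non-decreasing in $S$. Suppose that*

$$m_u(S)+m_v(S)<\rho_e\ \Longrightarrow\ m_v(S+u)>m_v(S)\tag{4}$$

*for every edge $e=uv$, in both orders of its ends, and every $S\subseteq V\setminus\{u,v\}$. Then $V$ has an ordering $v_1,\dots,v_n$ with*

$$\sum_{i=1}^n m_{v_i}(\{v_1,\dots,v_{i-1}\})\ge\sum_{e\in F}(1-\varphi_e).\tag{5}$$

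*Proof.* We use induction on $n$, the case $n=1$ being trivial.

Put $x_v=m_v(\emptyset)$. Replace each $m_v$ by $m_v-x_v$ and each $\rho_{uv}$ by $\rho_{uv}-x_u-x_v$. This preserves the hypotheses and lowers the left side of (5) by $\sum_vx_v$. For integers $x,y\ge0$, replacing $(i,j)$ by $(i+x,j+y)$ in the definition of $\varphi$ shows that

$$\varphi(a,b,\rho-x-y)\le\varphi(a,b,\rho)+x/a+y/b.$$

Since $a_{e,v}\ge\deg(v)$, the right side of (5) falls by at most $\sum_vx_v$. We may therefore assume that $m_v(\emptyset)=0$ for all $v$.

Edges with $\rho_e\le0$ have $\varphi_e=1$, so we may delete them. Now (4) gives $m_v(\{w\})\ge1$ for every edge $vw$.

Fix $w\in V$. Let $\epsilon_v=1$ if $vw\in F$, and $\epsilon_v=0$ otherwise. After $w$ is deleted, the hypotheses hold for the functions $m_v(S+w)-\epsilon_v$, the capacities $a_{e,v}-\epsilon_v$ and the integers $\rho_{uv}-\epsilon_u-\epsilon_v$. Let $\varphi_e^w$ be the corresponding values of $\varphi$. By induction, some ordering that begins with $w$ makes the left side of (5) at least

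$$\deg(w)+\sum_{e\not\ni w}(1-\varphi^w_e)=|F|-\sum_{e\not\ni w}\varphi_e^w.$$

By averaging over $w$, it suffices to prove that $\sum_{w\notin e}\varphi_e^w\le n\varphi_e$ for each edge $e=uv$.

Put $a=a_{e,u}$ and $b=a_{e,v}$. Replacing $(i,j)$ by $(i+\epsilon_u,j+\epsilon_v)$ gives

$$\varphi_e^w\le\frac a{a-\epsilon_u}\cdot\frac b{b-\epsilon_v}\,\varphi_e.$$

Let $\alpha=\deg(u)-1$ and $\beta=\deg(v)-1$, and let $t$ be the number of common neighbours of $u$ and $v$. Then

$$\sum_{w\notin e}\varphi_e^w\le\Big(n-2+\frac\alpha{a-1}+\frac\beta{b-1}+\frac t{(a-1)(b-1)}\Big)\varphi_e,$$

where fractions with zero numerator are omitted. If $t=0$, we are done.

Otherwise the non-negative numbers $\theta=a-1-\alpha$ and $\theta'=b-1-\beta$ have sum at least one. Since $t\le\min\{a-1,b-1\}$, we get

$$2-\frac\alpha{a-1}-\frac\beta{b-1}=\frac{\theta(b-1)+\theta'(a-1)}{(a-1)(b-1)}\ge\frac t{(a-1)(b-1)},$$

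as required. □

**Theorem 3.** *Let $Z\subseteq(\mathbb R^d)^V$ be the solution set of (3), and let $\rho_e=\operatorname{rank}B_e$. For every choice of capacities,*

$$\dim Z\le dn-\sum_{e\in F}(1-\varphi_e).$$

*Proof.* For $S\subseteq V$, let $\pi_S$ be the projection onto the coordinates of $S$. Choose a manifold $M\subseteq Z$ of dimension $\dim Z$. After passing to an open subset, we may assume that each $\pi_S|_M$ has constant rank. Let $T$ be the tangent space of $M$ at a point $p$, and put

$$T_S=T\cap\ker\pi_S,\qquad m_v(S)=d-\dim\pi_v(T_S).$$

These functions are non-negative and non-decreasing. For every ordering, the left side of (5) equals $dn-\dim T$. It remains to verify (4).

Let $e=uv$ and suppose that $m_v(S+u)=m_v(S)$. Then

$$\dim\pi_{\{u,v\}}(T_S)=\dim\pi_u(T_S)+\dim\pi_v(T_{S+u})=\dim\pi_u(T_S)+\dim\pi_v(T_S).\tag{6}$$

The fibre $M'$ of $\pi_S|_M$ through $p$ is a manifold with tangent space $T_S$, and $\pi_u$ and $\pi_v$ have constant rank on it. Locally their images are manifolds $M_u$ and $M_v$, with tangent spaces $\pi_u(T_S)$ and $\pi_v(T_S)$.

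By (6), the map $M'\to M_u\times M_v$ is a submersion at $p$. Hence $x^\top B_ey=0$ on a neighbourhood of $(p_u,p_v)$ in $M_u\times M_v$. Differentiating once in each variable, we find that the bilinear form $B_e$ vanishes on $\pi_u(T_S)\times\pi_v(T_S)$. Its rank is therefore at most $m_u(S)+m_v(S)$. This proves (4), and Lemma 2 applies. □

## 4 Linked cluster graphs

Throughout this section $G=K+F$ is a linked cluster graph. We call it *full* if every complete cluster has at least $d-1$ vertices.

For $F'\subseteq F$, let $c(F')$ be the number of components of $K+F'$, and let $b(F')$ be the number of bipartite components. Put

$$\delta(F')=\binom d2c(F')+\binom{d+1}2b(F'),\qquad\operatorname{val}(F')=\delta(F')-|F\setminus F'|.$$

### 4.1 Equivalent frameworks

Let $\Gamma$ be the set of maps $g:V\to GL_d(\mathbb R)$ with $g_u^\top g_v=I$ for all $uv\in E(K)$. On a complete cluster, such a map is a constant orthogonal matrix. On a bipartite cluster, it takes values $h$ and $h^{-\top}$ on the two classes.

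Let $p$ be generic. The frameworks equivalent to $(K,p)$ are exactly those given by $q_v=g_vp_v$ with $g\in\Gamma$. This holds because a Gram matrix determines its vectors up to an orthogonal map, and a matrix of rank $d$ determines its rank factorization up to an invertible map. Such a framework also satisfies (1) on the links precisely when

$$p_u^\top B_e(g)p_v=0\quad(e=uv\in F),\qquad\text{where }B_e(g)=g_u^\top g_v-I.\tag{7}$$

The linear counterpart of $\Gamma$ is defined for $F'\subseteq F$ by

$$L(F')=\{X:V\to\mathbb R^{d\times d} : X_u^\top+X_v=0\text{ for all }uv\in E(K)\cup F'\}.$$

On a non-bipartite component of $K+F'$, such an $X$ is a constant skew-symmetric matrix. On a bipartite component, it takes values $A$ and $-A^\top$ on the two classes, with $A$ arbitrary. Thus $\dim L(F')=\delta(F')$.

We sort the elements of $\Gamma$ by the ranks of the matrices $B_e(g)$. For $\rho:F\to\{0,\dots,d\}$, put

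$$Y_\rho=\{g\in\Gamma:\operatorname{rank}B_e(g)=\rho_e\text{ for all }e\in F\},\qquad F_i=\{e\in F:\rho_e\le i\}.$$

For $0\le i\le d$, define

$$\psi(i)=\begin{cases}(d-i)^2/d^2&\text{if $G$ is bipartite},\\[2pt] \binom{d-i}2\big/\binom d2&\text{otherwise.}\end{cases}$$

For $0\le i<d$, let $\lambda_i=\psi(i)-\psi(i+1)$. These numbers are non-negative and sum to one, and $\lambda_0>0$.

**Lemma 4.** *If $Y_\rho$ is non-empty, then $\dim Y_\rho\le\sum_i\lambda_i\delta(F_i)$.*

*Proof.* Let $g$ be a point of a manifold in $Y_\rho$ of the same dimension. Write its tangent vectors as $\dot g_v=X_vg_v$. The derivative of $g_u^\top g_v$ is $g_u^\top(X_u^\top+X_v)g_v$, so the tangent space is identified with a subspace $T$ of $L(\emptyset)$.

For a link $e=uv$, put $U_e=g_u\ker B_e(g)^\top$ and $U'_e=g_v\ker B_e(g)$. Both spaces have dimension $k=d-\rho_e$. The derivative of a matrix of constant rank vanishes between its left and right kernels. Hence

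$$x^\top(X_u^\top+X_v)y=0\qquad(X\in T,\ x\in U_e,\ y\in U_e').\tag{8}$$

List the links as $e_1,\dots,e_m$ in non-decreasing order of $\rho$, and put $L_j=L(\{e_1,\dots,e_j\})$. For $e=e_j=uv$, the map $X\mapsto X_u^\top+X_v$ identifies $L_{j-1}/L_j$ with a space $W_j$ of matrices. By the description of $L(F')$, the space $W_j$ is zero, or consists of all skew-symmetric matrices, all symmetric matrices, or all matrices. If $G$ is bipartite, only the first and last cases occur.

The equations (8) impose $k^2$ independent conditions on the space of all matrices. A symmetric or skew-symmetric tensor in $U_e\otimes U_e'$ lies in $U_e\otimes U_e$. The equations therefore impose at least $k^2-\binom{k+1}2=\binom k2$ conditions on the skew-symmetric matrices, and at least $\binom{k+1}2$ on the symmetric matrices. Since

$$\binom k2\Big/\binom d2\le\frac{k^2}{d^2}\le\binom{k+1}2\Big/\binom{d+1}2,$$

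they impose at least $\psi(\rho_e)\dim W_j$ conditions on $W_j$ in every case.

The quotient $(T\cap L_{j-1})/(T\cap L_j)$ embeds in the subspace of $W_j$ that satisfies these conditions. Summing over $j$, and using $\psi(\rho_e)=\sum_{i\ge\rho_e}\lambda_i$, we obtain

$$\dim T\le\delta(\emptyset)-\sum_j\psi(\rho_{e_j})\dim W_j=\delta(\emptyset)-\sum_i\lambda_i\big(\delta(\emptyset)-\delta(F_i)\big)=\sum_i\lambda_i\delta(F_i).\qquad\square$$

**Lemma 5.** *Suppose that $G$ is admissible and $g\in Y_\rho$. Then the set of all $p\in(\mathbb R^d)^V$ satisfying (7) has dimension at most $dn-\sum_i\lambda_i|F\setminus F_i|$.*

*Proof.* We have $\sum_i\lambda_i|F\setminus F_i|=\sum_e(1-\psi(\rho_e))$. By Theorem 3, it is enough to choose capacities with $\varphi_e\le\psi(\rho_e)$ for every link. This inequality is automatic when $\rho_e=0$. In general, the inequality of arithmetic and geometric means gives

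$$\varphi(a,b,\rho)\le\frac{(a+b-\rho)_+^2}{4ab}.\tag{9}$$

If $G$ is bipartite, there are no triangles. We take all capacities equal to $d/2$ and apply (9).

Otherwise (B) holds. If $e$ meets no other link, give it capacities $1$ and $1$. Then $\varphi_e=0$ whenever $\rho_e\ge1$.

If $e=uv$ meets another link, then $d\ge4$ by (A). By (A) and (B), we can give $e$ capacities $a,b\le d/2$ with $a+b=d-1$. Then $4ab\ge d(d-2)$. Put $k=d-\rho_e$. If $k=0$, then $\varphi_e=0$. If $1\le k\le d-1$, then (9) gives

$$\varphi_e\le\frac{(k-1)^2}{d(d-2)}\le\frac{k(k-1)}{d(d-1)}=\psi(\rho_e).\qquad\square$$

Let $S_\rho(p)$ be the set of $g\in Y_\rho$ that satisfy (7).

**Proposition 6.** *Suppose that $G$ is admissible and $p$ is generic. Then $S_\rho(p)$ is empty or*

$$\dim S_\rho(p)\le\sum_i\lambda_i\operatorname{val}(F_i).$$

*Proof.* The pairs $(p',g)$ with $g\in S_\rho(p')$ form a semialgebraic set defined over $\mathbb Q$. Projecting it to $Y_\rho$ and applying Lemmas 4 and 5, we see that its dimension is at most $dn+\sum_i\lambda_i\operatorname{val}(F_i)$. The set $S_\rho(p)$ is its fibre over a generic point of $\mathbb R^{dn}$. □

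### 4.2 Local completability

**Theorem 7.** *Let $G=K+F$ be a full admissible linked cluster graph. Then*

$$r_d(G)=dn-\max_{F'\subseteq F}\operatorname{val}(F').$$

*Proof.* Let $p$ be generic. Each $X\in L(F')$ gives an infinitesimal c-motion $\dot p_v=X_vp_v$ of $(K+F',p)$. The map $X\mapsto\dot p$ is injective. Indeed, each class of a bipartite cluster spans $\mathbb R^d$, and a skew-symmetric matrix that annihilates $d-1$ independent vectors is zero. The remaining links add $|F\setminus F'|$ equations, so $dn-r_d(G)\ge\operatorname{val}(F')$.

Conversely, by the constant rank theorem, the frameworks near $(G,p)$ and equivalent to it form a manifold of dimension $dn-r_d(G)$. This manifold is covered by the images of the finitely many sets $S_\rho(p)$ under the map $g\mapsto(g_vp_v)_{v\in V}$. By Proposition 6, each image has dimension at most $\max_{F'}\operatorname{val}(F')$. □

The formula has the following packing form. Matroids of the even cycle type also appear in the symmetric body-bar theorems of [17].

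**Corollary 8.** *Let $G=K+F$ be a full admissible linked cluster graph.*

*(a) $G$ is locally completable in $\mathbb R^d$ if and only if $F$ has pairwise disjoint subsets $T_1,\dots,T_{\binom d2}$ and $O_1,\dots,O_{\binom{d+1}2}$, possibly empty, such that each $K+T_i$ is connected and no $K+O_j$ has a bipartite component.*

*(b) If $G$ is bipartite, then it is locally completable in the rectangular model if and only if $H$ is $d^2$-tree-connected.*

*Proof.* Contract $E(K)$ in the cycle matroid and in the even cycle matroid of $G$. The resulting matroids on $F$ have rank functions $c(\emptyset)-c(F')$ and $b(\emptyset)-b(F')$. The union of $\binom d2$ copies of the first and $\binom{d+1}2$ copies of the second has rank $\delta(\emptyset)-\max_{F'}\operatorname{val}(F')$.

The sets in (a) exist exactly when this rank equals

$$\binom d2(c(\emptyset)-1)+\binom{d+1}2b(\emptyset)=\delta(\emptyset)-\binom d2.$$

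Thus (a) follows from Theorem 7.

If $G$ is bipartite, both matroids are the cycle matroid of $H$. The union then has rank $\delta(\emptyset)-d^2$ exactly when $H$ is $d^2$-tree-connected, which gives (b). □

When all clusters are complete, their sizes need not be restricted.

**Theorem 9.** *Let $G$ be an admissible linked cluster graph with $n>d$, all of whose clusters are complete. Then $G$ is locally completable in $\mathbb R^d$ if and only if $H$ is $\binom d2$-tree-connected.*

*Proof.* If $G$ is full, apply Corollary 8(a), in which the sets $O_j$ can be taken empty. Otherwise a smallest cluster has $k\le d-2$ vertices, and there is at least one other cluster. We show that both properties fail.

By (A), the smallest cluster meets at most $kd/2<\binom d2$ links. Hence $H$ is not $\binom d2$-tree-connected.

For generic $p$, the infinitesimal c-motions that vanish outside this cluster form a space of dimension at least

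$$dk-\binom{k+1}2-\frac{kd}2=\frac{k(d-k-1)}2>0.$$

Let $l=n-k$, so that $l\ge k$ and $l\ge d+1-k$. If $l\ge d-1$, the only trivial motion in this space is zero. Otherwise its trivial motions form a space of dimension at most $\binom{d-l}2\le(k-1)(d-k-1)/2$. In both cases there is a non-trivial infinitesimal c-motion. □

### 4.3 Global completability

**Theorem 10.** *Let $G=K+F$ be a full admissible linked cluster graph.*

*(a) If $G$ and all the graphs $G-e$, $e\in F$, are locally completable in $\mathbb R^d$, then $G$ is globally completable in $\mathbb R^d$.*

*(b) If $G$ is bipartite, the same implication holds in the rectangular model.*

*Proof.* Put $\tau=\binom d2$ in case (a) and $\tau=d^2$ in case (b). Deleting a link preserves admissibility. Theorem 7, applied to $G$ and to the graphs $G-e$, gives

$$\operatorname{val}(F)\le\tau,\qquad\operatorname{val}(F')\le\tau-1\quad(F'\subsetneq F).$$

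The first inequality shows that $G$ is connected, and that it is non-bipartite in case (a).

Let $p$ be generic, and suppose that $S_\rho(p)$ is non-empty for some $\rho\ne0$. Then $F_0\ne F$. Since $\lambda_0>0$, Proposition 6 gives $\dim S_\rho(p)<\tau$.

On the other hand, a group of dimension $\tau$ acts freely on $S_\rho(p)$. In case (a), an orthogonal matrix $h$ sends each $g_v$ to $hg_v$. In case (b), an invertible matrix $h$ sends $g_v$ to $hg_v$ on the columns and to $h^{-\top}g_v$ on the rows. Neither action changes any $B_e(g)$. Hence $\dim S_\rho(p)\ge\tau$, a contradiction.

Every solution $g\in\Gamma$ of (7) therefore satisfies $g_u^\top g_v=I$ on every edge of $G$. In case (a), it follows that $g$ is a constant orthogonal matrix. In case (b), it equals some $h$ on all columns and $h^{-\top}$ on all rows. This proves both assertions. □

**Theorem 11.** *Let $G$ be an admissible linked cluster graph with $n>d$, all of whose clusters are complete. Then $G$ is globally completable in $\mathbb R^d$ if and only if $H$ is highly $\binom d2$-tree-connected.*

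*Proof.* Necessity follows from Lemma 1 and Theorem 9. Conversely, suppose that $H$ is highly $\binom d2$-tree-connected. The proof of Theorem 9 shows that $G$ is full, so Theorems 9 and 10(a) apply. □

### 4.4 The degree bound

**Proposition 12.** *If admissibility is replaced by the condition that $\deg(v)\le\lfloor d/2\rfloor+1$ for all $v$, then Theorem 9 fails for every $d\ge4$, while Theorem 11 and Corollary 8(b) fail for every $d\ge2$.*

*Proof.* Put $k=\lfloor d/2\rfloor+1$ and $l=d+1-k\le k$. Each example has two large clusters, and $p$ is generic.

For Theorem 9, join two complete clusters by a copy of $K_{k,l}$. Since $kl\le\binom d2$ for $d\ge4$, we can add links on unused vertices to reach exactly $\binom d2$ links. The spans of the two sides of $K_{k,l}$ share a non-zero vector $w$. The identity $w^\top Aw=0$ then gives a dependence among the link equations $p_u^\top Ap_v=0$ in a skew-symmetric matrix $A$. These equations have a non-zero solution, which moves one cluster relative to the other.

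For Theorem 11, join two complete clusters by $d-1$ disjoint stars with $k$ edges each, all centred in the first cluster. There are $(d-1)k>\binom d2$ links. Reflecting the first cluster in the hyperplane spanned by the centres gives an equivalent framework that is not congruent to $(G,p)$.

For Corollary 8(b), join the rows of one bipartite cluster to the columns of another by disjoint copies of $K_{k,l}$ and $K_{l,k}$. Since $2kl\le d^2$, we can add links on unused vertices to reach exactly $d^2$ links. The spans of the row vectors of the two copies meet non-trivially, as do the spans of their column vectors. The matrices $p_up_v^\top$, $uv\in F$, are therefore dependent, and again one cluster moves relative to the other. □

## 5 Global completability in the rectangular matrix model

The condition in Theorem 10(b) is not necessary. We now determine the exact condition when the links are independent.

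Let $G$ be a bipartite linked cluster graph, and put $N=d^2$. Orient $H$ so that a link between a row of cluster $s$ and a column of cluster $t$ becomes an arc $st$. An element of $\Gamma$ is described by one invertible matrix $h_s$ for each cluster, acting as $h_s$ on its columns and as $h_s^{-\top}$ on its rows.

For an arc $e=st$, put $\gamma_e=h_s^{-1}h_t$. If $e$ corresponds to the link $uv$, where $u$ is the row, then (7) reads $p_u^\top(\gamma_e-I)p_v=0$. Let $r$ be the rank function of the cycle matroid of $H$.

**Lemma 13.** *Suppose that $|F'|\le Nr(F')$ for all $F'\subseteq F$, and that no $N$ arcs have the same tail and the same head. Let $h$ be generic. Then, for every $F'\subseteq F$, the linear system*

$$A_t-A_s\in\mathbb R(\gamma_e-I)\qquad(e=st\in F')\tag{10}$$

*in the $d\times d$ matrices $A_s$ has rank at least $|F'|$.*

*Proof.* Call an arc $st\in F'$ *active* if $A_s\ne A_t$ in some solution. Choose a solution with

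$$A_t-A_s=\mu_e(\gamma_e-I),\qquad\mu_e\ne0,$$

on every active arc. Active arcs cannot be opposite to one another, since $\gamma_e-I$ and $\gamma_e^{-1}-I$ are not proportional.

Keep one active arc from each class with a common tail and head. Then contract the set $F''$ of inactive arcs, obtaining a loopless digraph $Q$. Each arc of $Q$ contributes $N-1$ equations in the matrices assigned to $V(Q)$. If these equations are independent, then (10) has rank

$$Nr(F'')+(N-1)|E(Q)|\ge|F'|.$$

Suppose therefore that they are dependent, and let $Q_1$ be a minimal dependent subgraph. There are non-zero matrices $\Theta_e$, $e\in E(Q_1)$, that form a circulation on $Q_1$ and satisfy

$$\operatorname{tr}\big(\Theta_e(\gamma_e-I)\big)=0.\tag{11}$$

In particular, $Q_1$ is connected and has minimum degree at least two. Let it have $m$ arcs and $n_1$ vertices. Minimality gives $(N-1)(m-1)\le N(n_1-1)$, so $m>N(m-n_1)$.

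If $Q_1$ is not a cycle, it is a subdivision of a multigraph of minimum degree at least three, which has at most $3(m-n_1)$ edges. Hence either $Q_1$ is a cycle, or it contains a path, possibly closed, of length greater than $N/3$ whose inner vertices have degree two.

Since $h$ is generic, we may take the $\Theta_e$ to be rational functions of $h$ for which (11) and the circulation equations hold identically. The derivative $\dot\Theta$ in any direction is again a circulation. Differentiating (11), we obtain

$$\sum_e\mu_e\operatorname{tr}(\Theta_e\dot\gamma_e)=-\sum_{e=st}\operatorname{tr}\big(\dot\Theta_e(A_t-A_s)\big)=0.$$

Taking $\dot h_s=h_sX_s$ gives $\dot\gamma_e=\gamma_eX_t-X_s\gamma_e$. The matrices $X_s$ are arbitrary, so at every vertex $s$ of $H$,

$$\sum_{e\text{ enters }s}\mu_e\Theta_e\gamma_e=\sum_{e\text{ leaves }s}\mu_e\gamma_e\Theta_e,\tag{12}$$

where the sums run over the arcs of $Q_1$.

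Let $e$ and $f$ be the arcs at a vertex of degree two in $Q_1$. Write $\Theta=\Theta_e=\pm\Theta_f$. The two ends at this vertex must be the same vertex $s$ of $H$, since otherwise (12) gives $\Theta=0$. The other ends are distinct in $H$, so $(\gamma_e,\gamma_f)$ is a generic pair of matrices. We use the following property of a generic pair, with eigenvectors taken over $\mathbb C$:

$(*)$ if $x^\top$ is a left eigenvector of the first matrix and $y$ is a right eigenvector of the second, then $x^\top y\ne0$.

Suppose first that $e$ enters $s$ and $f$ leaves it. Then $\Theta\gamma_e=\nu\gamma_f\Theta$ for some $\nu\ne0$. The ratios of the eigenvalues of $\gamma_e$ to those of $\gamma_f$ are all distinct. Hence $\Theta=yx^\top$, where $x^\top\gamma_e=\alpha x^\top$ and $y$ is an eigenvector of $\gamma_f$. Now (11) gives $(\alpha-1)x^\top y=0$. Since $\alpha\ne1$, this contradicts $(*)$.

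Every vertex of degree two is therefore a sink or a source. At a sink, (12) gives $\Theta\gamma_e=\nu\Theta\gamma_f$. Thus $\Theta=yx^\top$, where $x^\top$ is a left eigenvector of $\gamma_e\gamma_f^{-1}$ with eigenvalue $\nu\ne1$. By (11), we have $x^\top\gamma_ey=x^\top y=x^\top\gamma_fy$, and so

$$x^\top y=x^\top\gamma_ey=x^\top\gamma_fy=0.\tag{13}$$

At a source, the same argument gives $\Theta=yx^\top$ and (13), now with $y$ a right eigenvector of $\gamma_f^{-1}\gamma_e$.

If $d=2$, then $Q_1$ has a vertex of degree two. By (13), $y$ is then a common eigenvector of $\gamma_e$ and $\gamma_f$, contrary to genericity.

Let $d\ge3$. If $Q_1$ is a cycle, its sources and sinks alternate and its length is not two, so its length is at least four. Otherwise the path found above has length at least four. In both cases there is a path $e,f,f'$ on four distinct vertices, in which $e$ and $f$ meet at a sink of degree two, and $f$ and $f'$ meet at a source of degree two.

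The triple $(\gamma_e,\gamma_f,\gamma_{f'})$ is generic, and hence so is the pair $(\gamma_e\gamma_f^{-1},\gamma_f^{-1}\gamma_{f'})$. We have $\Theta_f=yx^\top$, where $x^\top$ is a left eigenvector of the first matrix of this pair and $y$ is a right eigenvector of the second. Thus (13) contradicts $(*)$. □

Call a subgraph of $H$ with at least two vertices *reducible* if it is highly $d^2$-tree-connected, or if it consists of $d^2$ arcs with the same tail and the same head. To *reduce* $H$ is to contract reducible subgraphs, deleting the resulting loops, until none remains.

**Theorem 14.** *Let $G$ be a bipartite linked cluster graph whose links are independent. Then $G$ is globally completable in the rectangular model if and only if reducing $H$, in any order, leaves a single vertex.*

*Proof.* For generic $p$, the entries between the rows and columns of a reducible subgraph are determined. For the first kind of subgraph this follows from Corollary 8(b) and Theorem 10(b). For the second kind, the $d^2$ generic rank one matrices $p_up_v^\top$ form a basis, so the link equations force $\gamma_e=I$.

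We can therefore merge the clusters of a reducible subgraph into one bipartite cluster without changing the equivalent frameworks. The remaining links are still independent. This proves sufficiency.

For necessity, we may assume that $H$ has at least two vertices and no reducible subgraph. We must show that $G$ is not globally completable. By the matroid union formula, a minimal set $F'$ with $|F'|>Nr(F')$ would form a highly $N$-tree-connected subgraph. Hence the hypotheses of Lemma 13 hold.

Fix a generic $h$. For an arc $e=st$, consider the linear functionals

$$A\mapsto x^\top(A_t-A_s)y,\qquad\text{where }x^\top(\gamma_e-I)y=0.$$

The matrix $\gamma_e-I$ is invertible, and the rank one matrices of trace zero span all matrices of trace zero. These functionals therefore span the equations that $e$ contributes to (10).

By Lemma 13 and Rado's theorem, we can choose one such functional for each arc so that the chosen functionals are independent. As the links are independent, there is a configuration $p$ whose pairs $(p_u,p_v)$ on the links are the chosen pairs $(x,y)$.

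Write $hp$ for the image of $p$ under $h$, and define

$$\Psi(q,h')=\big(\langle(h'q)_u,(h'q)_v\rangle-\langle q_u,q_v\rangle\big)_{uv\in F}.$$

Then $\Psi(hp,h^{-1})=0$. The derivative of $\Psi$ with respect to $h'$ at this point is given by the chosen functionals, so it is surjective.

Take a generic $q$ close to $hp$. By the implicit function theorem, there is an $h'$ close to $h^{-1}$ with $\Psi(q,h')=0$. Thus $(G,h'q)$ is equivalent to $(G,q)$. For distinct clusters $s$ and $t$ we have $h'_s\ne h'_t$. The row vectors of $s$ and the column vectors of $t$ both span $\mathbb R^d$, so some entry between these clusters has changed. □

## 6 Concluding Remarks

All the packing conditions above, including the reduction in Theorem 14, can be tested in deterministic polynomial time by matroid partition.

We have not determined whether condition (B) can be omitted. For $d\ge4$, our results show that the largest uniform bound on $\deg(v)$ under which Theorems 9 and 11 hold is either $\lfloor d/2\rfloor-1$ or $\lfloor d/2\rfloor$. We expect the second value to be correct. It is correct when $d$ is odd and the links form no triangle, and it is the exact bound for Corollary 8(b).

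Two questions on global completability also remain open. One is whether Theorem 14 holds for all bipartite linked cluster graphs satisfying (A). The other is to find a necessary and sufficient condition in the Gram matrix model when bipartite clusters are present.
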